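\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ot}{\otimes}
\def\FF{\mathcal F}
\def\BB{\mathcal B}
\def\UU{\mathcal U}
\def\TT{\mathcal T}

\title[Hidden Markov models: the minimal dimension]{Hidden Markov models with finitely many signals: reduction to the minimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the least number of consecutive observations whose law identifies almost every hidden Markov model (HMM) with $m$ states and $k$ signals. With $d=\lceil\log_k m\rceil$, this number is $2d$ or $2d+1$. We prove that the passage from the first value to the second occurs at
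$$
m=\tfrac12\big(1+\sqrt{1-2/k}\,\big)k^d-O(k),
$$
with an absolute constant in the error term. In dimension $4$ the answer is exact: four consecutive observations suffice if and only if $m\le k(k-1)$, whereas three suffice if and only if $m\le k$. The maximum entropy estimator in the minimal dimension is consistent and asymptotically normal. The proof turns the question into an interpolation problem for tensors, which we solve by a degeneration to linear splines.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $(X_n)$ be a Markov chain on $\{1,\dots,m\}$ with transition matrix $P=(p_{ij})$. Given the chain, the signals $Y_n\in S=\{1,\dots,k\}$ are drawn independently, with law $q_i$ when $X_n=i$. Only the signals are observed. Write $\theta=(P,q_1,\dots,q_m)$, and let $Q^N_\theta$ be the stationary law of $N$ consecutive signals. For which dimensions $N$ does $Q^N_\theta$ determine $\theta$?

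The question goes back to Blackwell and Koopmans \cite{BK} (1957), Gilbert \cite{Gi} (1959) and Petrie \cite{Pe} (1969). Allman, Matias and Rhodes \cite{AMR} (2009) showed that $N=2j+1$ suffices for almost every $\theta$ when $\binom{j+k-1}{k-1}\ge m$. Huang, Ge, Kakade and Dahleh \cite{HGKD} (2016) lowered this to $O(\log_km)$, and the bound $2\lceil\log_km\rceil+1$ appears in Sharan, Kakade, Liang and Valiant \cite{SKLV} (2017). For general signal spaces and invertible $P$, Gassiat, Cleynen and Robin \cite{GCR} (2016) need $N=3$ if the $q_i$ are linearly independent. Alexandrovich, Holzmann and Leister \cite{AHL} (2016) need $N=2m+1$ if they are only distinct. For the complexity of identification, see the recent work of Zubia and Jansen \cite{ZJ} (2026).

\subsection{Motivation}
Hu, Wang and Wu \cite{HWW} (2023) replace a long observation sequence by its $2$-dimensional empirical law and minimize a relative entropy. Their maximum entropy estimator (MEE) rests on the fact that $Q^2_\theta$ identifies $\theta$ when the signal laws belong to a family with identifiable mixtures. That assumption fails for unrestricted laws on a finite alphabet, for instance in DNA sequencing, which is one of their motivations. One must then raise the dimension. Each additional coordinate multiplies the size of the empirical table by $k$, so one wants the smallest dimension that works.

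The results of \cite{AMR,HGKD,SKLV,GCR,AHL} split a block into a past, a present and a future, and ask the past and the future each to separate the $m$ states linearly. This requires $m\le k^{\lfloor (N-1)/2\rfloor}$, so it gives nothing more in dimension $2d$ than in dimension $2d-1$. We shall see that the true gain is a factor of about $k-\frac12$ in the number of states when $k\ge3$, and that there is no gain when $k=2$.

\subsection{Objective}
We locate the largest number of states identified in dimension $2d$ at
$$
\rho_kk^d-O(k),\qquad \rho_k:=\tfrac12\big(1+\sqrt{1-2/k}\,\big),
$$
uniformly in $d$, and we find it exactly in dimension $4$. This determines the minimal dimension for every $m$, except for $O(k)$ values in each range $k^{d-1}<m\le k^d$ with $d\ge3$. We do not settle those values.

Three ideas are borrowed from the theory of secant varieties. They are the specialization of points to a subspace (Alexander and Hirschowitz \cite{AH}), the splitting of the factors into blocks (Abo, Ottaviani and Peterson \cite{AOP}), and the use of contact loci to prove uniqueness (Chiantini and Ciliberto \cite{CC}, Chiantini and Ottaviani \cite{CO}).

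\subsection{Organization}
The main theorem is stated in Section 2. In Section 3 we show that the forward and backward vectors of an HMM behave as generic vectors, and we prove the lower bounds on the dimension. Section 4 contains the proof of identifiability in even dimension. We return to the MEE in Section 5 and compare with other bounds in Section 6. Two lemmas are proved in the Appendix.

\section{Assumptions and the minimal dimension}

\subsection{Notations}
Let $\mu$ be the invariant row vector of $P$, let $\one$ be the column of ones, and put $D_y=\mathrm{diag}(q_1(y),\dots,q_m(y))$. The forward and backward vectors of state $i$ are indexed by $y\in S^j$:
$$
u^{(j)}_i(y)=(\mu D_{y_1}P\cdots D_{y_j}P)_i,\qquad
w^{(j)}_i(y)=(PD_{y_1}\cdots PD_{y_j}\one)_i .
$$
The entries of $q_i$ and of $w_i^{(j)}$ add up to $1$. The Markov property gives
\begin{gather}
u^{(j+1)}_{i'}=\sum_ip_{ii'}\,u^{(j)}_i\ot q_i,\qquad
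w^{(j+1)}_i=\sum_{i'}p_{ii'}\,q_{i'}\ot w^{(j)}_{i'},\label{rec}\\
Q_\theta^{2j+1}=\sum_iu^{(j)}_i\ot q_i\ot w^{(j)}_i,\label{odd}\\
Q_\theta^{2j+2}=\sum_{i,i'}p_{ii'}\,(u^{(j)}_i\ot q_i)\ot(q_{i'}\ot w^{(j)}_{i'}).\label{even}
\end{gather}

Varieties are complex. Unless stated otherwise, \emph{open} and \emph{dense} refer to the Zariski topology. A property is \emph{generic} on an irreducible variety if it holds on a nonempty open set. We use freely the following facts.
\begin{itemize}
\item A dense constructible set contains a nonempty open set.
\item The nullity of a linear system is upper semicontinuous in its coefficients.
\item In a tensor product of dimension $D$, the span of $n$ generic vectors $u\ot q$ has dimension $\min(n,D)$.
\end{itemize}
Throughout, $V=\cc^k$. Given vector spaces $U,W$, we denote by $\Sigma$ the set of nonzero tensors $u\ot q\ot w\in U\ot V\ot W$. It is smooth and irreducible, of dimension $\dim U+\dim W+k-2$.

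\subsection{Assumptions}
We assume $m,k\ge2$. The true parameter lies in the set $\Theta$ where all $p_{ij}$ and $q_i(y)$ are positive. This set has dimension $m(m+k-2)$, and ``almost every'' refers to its Lebesgue measure. No restriction is placed on the competing models.

\begin{defn}
We say that $Q^N_\theta$ \emph{identifies} $\theta$ if every stationary $m$-state HMM with the same $N$-dimensional law has parameter $\theta$, up to a permutation of the states. The \emph{minimal dimension} $N(m,k)$ is the least $N$ for which this holds for almost every $\theta\in\Theta$.
\end{defn}

\subsection{The main theorem}
Put $d=\lceil\log_km\rceil$ and $K=k^{d-1}$, so that $K<m\le kK$.

\begin{thm}[Minimal dimension]\label{main}\
\begin{itemize}
\item[(a)] $2d\le N(m,k)\le 2d+1$.
\item[(b)] $N(m,k)=2d+1$ if $d=1$, or if
\begin{equation}\label{obst}
k(m-K)^2>(k-2)m(m-1).
\end{equation}
In particular this is so whenever $m>\rho_kk^d$.
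\item[(c)] $N(m,k)=2d$ if $d\ge2$ and $m\le(k-1)K$.
\item[(d)] $N(m,k)=2d$ if $k^{d-2}>288$ and $m\le\rho_kk^d-11k$.
\end{itemize}
\end{thm}

We claim no novelty for (a), which is proved here for completeness. Since $m>K$, the hypotheses of (c) and (d) force $k\ge3$.

\begin{cor}\label{cap}
Let $m_N(k)$ be the largest $m$ with $N(m,k)\le N$. Then $m_4(k)=k(k-1)$, and for all $k,d\ge2$,
$$
m_{2d-1}(k)=k^{d-1},\qquad 0\le\rho_kk^d-m_{2d}(k)\le144k .
$$
\end{cor}

\begin{proof}
For $K=k$, the left side of (\ref{obst}) minus the right side equals $k(k-1)$ at $m=k^2-k+1$, and increases from there on. With (a) and (c) this gives $m_4$. If $k^{d-2}\le288$, use (c) and $\rho_kk^d-(k-1)K\le K/2\le144k$. The rest follows from (a), (b) and (d).
\end{proof}

\subsection{Two examples}
\begin{example}[Binary signals]
For $k=2$, (\ref{obst}) always holds. Thus $N(m,2)=2\lceil\log_2m\rceil+1$.
\end{example}

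\begin{example}[DNA sequences]
For $k=4$ one finds
$$
\begin{array}{c|c|c|c|c|c|c}
m&2\text{--}4&5\text{--}12&13\text{--}16&17\text{--}48&49\text{--}53&54\text{--}64\\ \hline
N(m,4)&3&4&5&6&6\text{ or }7&7
\end{array}
$$
and $m_{2d}(4)=(2+\sqrt2)\,4^{d-1}-O(1)$.
\end{example}

\section{Genericity and the lower bounds}

\subsection{Genericity of the forward and backward vectors}
Let $\FF_j$ be the span of the rows $(u_i^{(j)}(y))_i$, and $\BB_j$ the span of the columns $(w_i^{(j)}(y))_i$, for $y\in S^j$. Put $\FF_0^-=\FF_0=\cc\mu$ and $\BB_0^-=\BB_0=\cc\one$, and for $j\ge1$
\begin{equation}\label{minus}
\FF_j^-=\sum_y\FF_{j-1}D_y,\qquad \BB_j^-=\sum_yD_y\BB_{j-1}.
\end{equation}
These four sequences of spaces increase, because $\sum_yD_y=I$, $\mu P=\mu$ and $P\one=\one$. Their $j$-th terms have dimension at most $k^j$, and
\begin{equation}\label{flags}
\FF_j=\FF_j^-P,\qquad \BB_j=P\BB_j^- .
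\end{equation}
The vectors $u_i^{(j)},q_i,w_i^{(j)}$ satisfy many algebraic relations. The next lemma shows that these relations disappear when changes of basis are allowed.

\begin{lem}\label{gen}
Let $m\ge k^j$ and $U=W=\cc^{k^j}$. Let $\mathcal G\subset\Sigma^m$ be dense, constructible and invariant under $GL(U)\times GL(W)$. Then $(u_i^{(j)}\ot q_i\ot w_i^{(j)})_i\in\mathcal G$ for almost every $\theta$.
\end{lem}

\begin{proof}
Allow complex parameters such that $\sum_yq_i(y)=1$, $P\one=\one$, and $1$ is a simple eigenvalue of $P$. They form an irreducible variety, on which $\mu$ is a regular function. A proper algebraic subset meets $\Theta$ in a null set.

When $\FF_j$ and $\BB_j$ have dimension $k^j$, membership in $\mathcal G$ depends only on the triple $((q_i),\FF_j,\BB_j)$. A generic element of $\Sigma$ can be written $u\ot q\ot w$ with the entries of $q$ and of $w$ adding up to $1$. Hence membership holds for a generic triple subject to $\sum_yq_i(y)=1$ and $\one\in\BB_j$. It is therefore enough to realize a generic such triple by a complex parameter.

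Choose generic $q_i$, and generic flags of row spaces $\FF_0\subset\dots\subset\FF_j$ and of column spaces $\cc\one=\BB_0\subset\dots\subset\BB_j$, of dimensions $1,k,\dots,k^j$. Define $\FF_r^-$ and $\BB_r^-$ by (\ref{minus}). For $1\le r\le j$, the dimension of each is the rank of $m$ generic product vectors in $\cc^{k^{r-1}}\ot V$, which is $k^r$.

The pairings $\FF_r\times\BB_r^-$ and $\FF_r^-\times\BB_r$ are nondegenerate. Indeed, in each of them one space is generic given the other. The constraint $\one\in\BB_r$ is harmless, since $\FF_0\subset\FF_r^-$ does not annihilate $\one$. We obtain two decompositions $\cc^m=\bigoplus_{r=0}^{j+1}E_r=\bigoplus_{r=0}^{j+1}E'_r$ with $\dim E_r=\dim E_r'$, namely $E_0=E_0'=\cc\one$ and
\begin{gather*}
E_r=\BB_r^-\cap\FF_{r-1}^\perp,\qquad E_r'=\BB_r\cap(\FF_{r-1}^-)^\perp\qquad(1\le r\le j),\\
E_{j+1}=\FF_j^\perp,\qquad E'_{j+1}=(\FF_j^-)^\perp .
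\end{gather*}
Let $P$ fix $\one$ and map each $E_r$ onto $E'_r$. It preserves $\FF_0^\perp$. After rescaling $P$ on that subspace, $1$ is a simple eigenvalue. Relations (\ref{flags}) hold at every level $r\le j$, so by induction the chosen flags are those of the parameter $(P,(q_i))$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}
Apply Lemma \ref{gen} with $j=d-1$. For almost every $\theta$, the $m$ vectors $u_i^{(d-1)}\ot q_i$ are independent, and so are the vectors $q_i\ot w_i^{(d-1)}$. Also $P$ is invertible and the $q_i$ are distinct. By (\ref{rec}), both families $(u_i^{(d)})$ and $(w_i^{(d)})$ are independent.

A special case of Kruskal's theorem \cite{Kr} states that a decomposition into $m$ product tensors is unique if two of the three families of factors are independent and the third has no proportional pair. Hence $Q^{2d+1}_\theta$ determines the terms of (\ref{odd}), and by normalization their factors. Summing over the first signal gives $u_i^{(d-1)}$, and (\ref{rec}) gives $P$.

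For the lower bound let $j=d-1$. As $m>k^j$, there is a real matrix $E\ne0$ with $\FF_j^-E=0$ and $E\BB_j^-=0$. For small $\varepsilon$, the matrix $P+\varepsilon E$ is stochastic with invariant law $\mu$. By induction it has the same forward and backward vectors as $P$ up to level $j$. So $Q_\theta^{2d-1}$ identifies no $\theta\in\Theta$.\qed

\subsection{Proof of Theorem \ref{main}(b)}
Let $O$ be the matrix with rows $q_i$, and $J=\mathrm{diag}(\mu)P$. Then $Q^2_\theta=O^TJO$. If $g$ is near the identity and $g\one=\one$, the pair $(gO,\,g^{-T}Jg^{-1})$ defines a stationary HMM with the same $Q^2$. This settles $d=1$.

In general, consider the tuples $(A_y)_{y\in S}$ of complex $m\times m$ matrices whose sum fixes $\one$ and has $1$ as a simple eigenvalue. Let $\mu$ be the left eigenvector with $\mu\one=1$. These tuples form an irreducible variety of dimension $km^2-m$, which contains the HMMs through $A_y=PD_y$. Define
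$$
F(A)=(\mu A_{y_1}\cdots A_{y_{2d}}\one)_{y\in S^{2d}} .
$$
The rows $\mu A_{y_1}\cdots A_{y_r}$ with $r\le d-1$ span at most $K$ dimensions, and so do the columns $A_{y_1}\cdots A_{y_r}\one$. The matrices that annihilate these rows and columns form a space of dimension at least $(m-K)^2$.

Add a small matrix $E_y$ from this space to each $A_y$. This changes none of the rows and columns with $r\le d$, so it does not change $F$. Nor does conjugation by a matrix $g$ with $g\one=\one$. For generic $A$ the columns with $r=d$ span $\cc^m$, by the proof of (a). Therefore $(g,(E_y))\mapsto(g(A_y+E_y)g^{-1})_y$ is injective. The image of $F$ thus has dimension at most
$$
km^2-m-(m^2-m)-k(m-K)^2=(k-1)m^2-k(m-K)^2 .
$$
Under (\ref{obst}) this is less than $m(m+k-2)$. By the constant rank theorem, almost every $\theta$ lies on a curve along which $Q^{2d}_\theta$ is constant.

Finally, $\rho_kk^d$ is the larger root in $m$ of $k(m-K)^2=(k-2)m^2$, which gives the last assertion.\qed

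\section{The identifiability in even dimension}

In this section $k\ge3$.

\subsection{Reduction to a problem on tensors}
Let $U=W=\cc^K$. Let $\UU\subset\Sigma^m$ be the open set of tuples $x=(u_i\ot q_i\ot w_i)_i$ for which both spaces
$$
M=\mathrm{span}(u_i\ot q_i)\subset U\ot V,\qquad M'=\mathrm{span}(q_i\ot w_i)\subset V\ot W
$$
have dimension $m$. On $\UU$ define
$$
\Psi(x)=\Big(M,\ M',\ \sum_ix_i\Big).
$$

\begin{defn}
A pair of integers $(m,K)$ has the \emph{uniqueness property} if $\UU\ne\emptyset$ and, for generic $x$, the fibre $\Psi^{-1}(\Psi(x))$ consists of the permutations of $x$.
\end{defn}

This property passes from $(m,K)$ to $(m-1,K)$. To see this, append the same generic point to two tuples with the same image.

\begin{prop}\label{red}
If $k^{d-1}<m\le k^d$ and $(m,k^{d-1})$ has the uniqueness property, then $N(m,k)=2d$.
\end{prop}

\begin{proof}
Take $j=d-1$. By Lemma \ref{gen}, for almost every $\theta$ the tuple $x$ of the terms of (\ref{odd}) lies in $\UU$ and its fibre consists of its permutations. We may also assume $P$ invertible.

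By (\ref{even}), $Q^{2d}_\theta$ is then a $k^d\times k^d$ matrix of rank $m$, with column space $M$ and row space $M'$. Any other $m$-state model with this law also satisfies (\ref{even}). So its tuple $\tilde x$ lies in $\UU$ and has the same $M$ and $M'$. It has the same sum by (\ref{odd}). Hence $\tilde x=x$ after a permutation. The normalization determines the factors, and (\ref{even}) determines $P$.
\end{proof}

It is convenient to write $M$ as a kernel. A linear map $q\mapsto\Phi(q)\in\mathrm{Hom}(U,\cc^c)$ is identified with the map $u\ot q\mapsto\Phi(q)u$ on $U\ot V$. We use $\Phi'$ in the same way on $V\ot W$.

\subsection{Proof of Theorem \ref{main}(c)}\label{secc}
We show that $(m,K)$ has the uniqueness property when $K\ge k$ and $m=(k-1)K$. Here $M$ and $M'$ have codimension $K$. Let
$$
Z=Z(M,M')=\{u\ot q\ot w\in\Sigma:\ u\ot q\in M,\ q\ot w\in M'\}.
$$
The fibres of $\Psi_0(x):=(M,M')$ are open subsets of $Z^m$.

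{\bf Step 1: an example.} Take generic linear forms $h_\alpha,h'_\beta$ on $V$, for $1\le\alpha,\beta\le K$, and set
\begin{equation}\label{diag}
\Phi(q)=\mathrm{diag}(h_\alpha(q)),\qquad\Phi'(q)=\mathrm{diag}(h'_\beta(q)).
\end{equation}
For the $m$ pairs with $\beta-\alpha\in\{1,\dots,k-1\}$ modulo $K$, let $x_{\alpha\beta}=e_\alpha\ot q_{\alpha\beta}\ot e_\beta$, with $q_{\alpha\beta}$ generic in $\ker h_\alpha\cap\ker h'_\beta$. For fixed $\alpha$, the $q_{\alpha\beta}$ are generic vectors in $k-1$ distinct hyperplanes of $\ker h_\alpha$, so they form a basis of $\ker h_\alpha$. The same holds for fixed $\beta$. Thus $x\in\UU$, $M=\ker\Phi$ and $M'=\ker\Phi'$.

The linearized equation $\Phi(q_{\alpha\beta})\dot u+\Phi(\dot q)e_\alpha=0$ means that $\dot u\in\cc e_\alpha$ and $h_\alpha(\dot q)=0$. So the linearized equations of $Z$ at $x_{\alpha\beta}$ define the space
$$
e_\alpha\ot(\ker h_\alpha\cap\ker h_\beta')\ot e_\beta .
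$$
These spaces are in direct sum, hence $d\Psi$ is injective at $x$. Each has dimension $k-2$, so $d\Psi_0$ has rank $2mK$. This is the dimension of the product of the two Grassmannians. Therefore $\Psi$ is generically an immersion and $\Psi_0$ is generically a submersion.

{\bf Step 2: the tangent spaces move.} Put $\TT(x)=\sum_iT_{x_i}Z$. Let $\mathrm{II}$ be the second fundamental form of $Z$, that is, the second derivative of a local parametrization modulo the tangent space. The following lemma is proved in the Appendix.

\begin{lem}\label{contact}
For generic $x$ and every $j$, a vector $\xi\in T_{x_j}Z$ such that $\mathrm{II}(\xi,\xi')\in\TT(x)/T_{x_j}Z$ for all $\xi'\in T_{x_j}Z$ is a multiple of $x_j$.
\end{lem}

{\bf Step 3: uniqueness.} Let $\UU^\circ$ be a dense open set on which $\Psi$ is an immersion into the smooth locus of $\overline{\Psi(\UU)}$, $\Psi_0$ is a submersion, Lemma \ref{contact} holds, and no two $u_i$ are proportional. The image of $\UU\setminus\UU^\circ$ has smaller dimension than $\Psi(\UU)$. So for generic $x$, every $\tilde x$ with $\Psi(\tilde x)=\Psi(x)$ lies in $\UU^\circ$.

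There is then a local biholomorphism $\varphi$ with $\varphi(x)=\tilde x$ and $\Psi\circ\varphi=\Psi$. It preserves $Z^m$ and the sum. By differentiation, $\TT\circ\varphi=\TT$ on $Z^m$.

For $t$ near $(1,\dots,1)$ put $\tilde x(t)=\varphi(t_1x_1,\dots,t_mx_m)$. As $Z$ is a cone, $\TT(\tilde x(t))=\TT(x)$ for all $t$. The tangent space at $\tilde x_j(t)$ thus stays in the fixed space $\TT(\tilde x)$. Lemma \ref{contact} gives $\partial\tilde x_j/\partial t_i\in\cc\tilde x_j$ at $t=(1,\dots,1)$.

Differentiating $\sum t_ix_i=\sum\tilde x_j(t)$ now shows that $x_i$ is a linear combination of the $\tilde x_j$. The $\tilde q_j\ot\tilde w_j$ are independent and no two $\tilde u_j$ are proportional, so a combination of rank one has a single term. Thus each $x_i$ is a multiple of some $\tilde x_j$. Both tuples are independent and have the same sum, so they agree up to order. Proposition \ref{red} gives (c).\qed

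\subsection{Rigid configurations}
When $m>(k-1)K$, every $q\ne0$ occurs in some point of $Z$, and another argument is needed. We first reduce uniqueness to a linear statement, at the cost of one dimension.

\begin{lem}\label{lift}
If $d\Psi$ is generically injective for $(m,K-1)$, then $(m,K)$ has the uniqueness property.
\end{lem}

\begin{proof}
Write $u_i=(u_i^0,z_i)$ and $w_i=(w_i^0,z_i')$ with scalars $z_i,z_i'$. Let $x^0=(u_i^0\ot q_i\ot w_i^0)_i$ be generic, so that its fibre is finite. If $\Psi(\tilde x)=\Psi(x)$, then the projection $\tilde x^0$ of $\tilde x$ belongs to that fibre.

Fix one such $\tilde x^0$ and a choice of its factors. There are invertible matrices $F,G$, independent of $z$ and $z'$, with
$$
\tilde u_j^0\ot\tilde q_j=\sum_iG_{ji}\,u_i^0\ot q_i,\qquad
\tilde q_j\ot\tilde w_j^0=\sum_iF_{ji}\,q_i\ot w_i^0 .
$$
The projections are injective on $M$ and $M'$, so these relations also hold without the superscript $0$. Equality of the sums gives $u_i=\sum_jF_{ji}\tilde u_j$. With $E=(F^T)^{-1}$, the last coordinates therefore satisfy
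$$
(Ez)_j\,\tilde q_j=\sum_iG_{ji}z_iq_i\qquad(1\le j\le m).
$$
This is a linear condition on $z$. As there are finitely many $\tilde x^0$, a generic $z$ satisfies it only if every $z$ does. In that case $E_{ji}\tilde q_j=G_{ji}q_i$ for all $i,j$. No two $q_i$ are proportional, so each row of $E$ has a single nonzero entry. The same is then true of $F$, and $\tilde x$ is a permutation of $x$.
\end{proof}

In order to cut the problem into blocks, we allow points that carry only one of the two vectors $u,w$. A \emph{configuration} consists of two finite sets $I,J$, which may overlap, and nonzero vectors
$$
q_p\in V\ \ (p\in I\cup J),\qquad u_p\in U\ \ (p\in I),\qquad w_p\in W\ \ (p\in J).
$$
Put $u_p=0$ for $p\notin I$ and $w_p=0$ for $p\notin J$. Let $M$ and $M'$ be the spans of $(u_p\ot q_p)_{p\in I}$ and $(q_p\ot w_p)_{p\in J}$. The configuration is \emph{free} if both families are independent. A \emph{motion} is a family $(\dot u_p,\dot q_p,\dot w_p)$ such that
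\begin{gather}
\dot u_p\ot q_p+u_p\ot\dot q_p\in M\ \ (p\in J),\qquad
\dot q_p\ot w_p+q_p\ot\dot w_p\in M'\ \ (p\in I),\label{mot1}\\
\sum_p\dot x_p=0,\quad\text{where }\ \dot x_p=\dot u_p\ot q_p\ot w_p+u_p\ot\dot q_p\ot w_p+u_p\ot q_p\ot\dot w_p.\label{mot2}
\end{gather}

\begin{defn}
A configuration is \emph{rigid} if it is free and every motion has $\dot x_p=0$ for all $p$.
\end{defn}

The motions with all $\dot x_p=0$ form a space of constant dimension, so rigidity is an open condition. For $I=J$ it says that $d\Psi$ is injective.

\begin{lem}\label{block}
Let $U=\bigoplus U_s$ and $W=\bigoplus W_t$, and let $(I_s)$ and $(J_t)$ be two partitions of $I=J$. Suppose that $u_p\in U_s$ for $p\in I_s$ and $w_p\in W_t$ for $p\in J_t$. If each configuration $(I_s,J_t)$ is rigid in $U_s\ot V\ot W_t$, then the whole configuration is rigid.
\end{lem}

\begin{proof}
The spaces $M$ and $M'$ split along the blocks, and the configuration is free. The components of a motion in $U_s$ and $W_t$ form a motion of $(I_s,J_t)$. So the component of $\dot x_p$ in $U_s\ot V\ot W_t$ vanishes for $p\in I_s\cup J_t$. For any other $p$ it vanishes by the definition of $\dot x_p$.
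\end{proof}

\subsection{Rigidity when the overlap is small}
Given integers $\delta_1,\dots,\delta_a\ge0$ with sum $c$, define the \emph{standard pencil} on $U=\bigoplus_\alpha\cc^{\delta_\alpha+1}$ by
$$
\Phi(s,t)u=(su_{z+1}-tu_z)_{0\le z<\delta_\alpha}\quad\text{on the block }\alpha .
$$
It is onto $\cc^c$ for $(s,t)\ne0$. Its kernel at $(1,t)$ has the basis $v_\alpha(t)=(1,t,\dots,t^{\delta_\alpha})$, $1\le\alpha\le a$, with one vector in each block.

The next lemma contains the counting that produces $\rho_k$. It is proved in the Appendix.

\begin{lem}\label{plane}
Let $a,c,a',c',n$ be positive integers with
$$
a'\le c'\le2a',\qquad n\ge2c',\qquad (a+1)n\le(a+c+1)c' .
$$
Let $\dim U=a+c$ and $\dim W=a'+c'$. Then there exist
\begin{itemize}
\item linear maps $\Phi:\cc^3\to\mathrm{Hom}(U,\cc^c)$ and $\Phi':\cc^3\to\mathrm{Hom}(W,\cc^{c'})$;
\item points $q_1,\dots,q_{a+c},q'_1,\dots,q'_n\in\cc^3$ at which $\Phi$ and $\Phi'$ are onto, with $q_n'$ proportional to no other of them;
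\item nonzero vectors $u_i\in\ker\Phi(q_i)$ and $w_j\in\ker\Phi'(q'_j)$,
\end{itemize}
such that all the subspaces $u_i\ot\ker\Phi'(q_i)$ and $\ker\Phi(q_j')\ot w_j$ of $U\ot W$ are in direct sum.
\end{lem}

Put $\omega=\sqrt{k/(k-2)}\in(1,\sqrt3\,]$.

\begin{prop}\label{mixed}
Let $a,c,a',c'$ be positive integers with $a'\le c'\le2a'$ and
\begin{equation}\label{cond}
(a+1)\max\big(c',\lceil\omega^2a'\rceil+1\big)\le cc' .
\end{equation}
Let $\dim U=a+c$ and $\dim W=a'+c'$. Suppose that
$$
|I|=ka+(k-1)c,\qquad |J|=ka'+(k-1)c',\qquad |I\cap J|\le\min(a,c').
$$
Then the generic configuration is rigid.
\end{prop}

\begin{proof}
Consider the following data: linear maps $\Phi,\Phi'$ on $V$ with values in $\mathrm{Hom}(U,\cc^c)$ and $\mathrm{Hom}(W,\cc^{c'})$; points $q_p$ at which both are onto; and nonzero vectors $u_p\in\ker\Phi(q_p)$, $p\in I$, and $w_p\in\ker\Phi'(q_p)$, $p\in J$. They form an open subset $\mathcal P$ of a vector bundle over an open subset of an affine space. So $\mathcal P$ is irreducible.

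We have $M\subset\ker\Phi$ and $M'\subset\ker\Phi'$. It suffices to show that the following open conditions on $\mathcal P$ are nonempty.
\begin{itemize}
\item[(i)] The configuration is free.
\item[(ii)] Every solution of (\ref{mot1})--(\ref{mot2}), with $\ker\Phi,\ker\Phi'$ in place of $M,M'$, has all $\dot x_p=0$.
\end{itemize}
Write $V=V_2\oplus\cc e_3\oplus\dots\oplus\cc e_k$ with $V_2=\cc^2$. We say that $p$ is \emph{on the line} if $q_p\in V_2$, and \emph{in the plane $y$} if $q_p\in e_y+V_2$.

{\bf Step 1: condition (i).} Let $\Phi$ be a standard pencil in the $V_2$-component of $q$. For each block $\alpha$, place $\delta_\alpha+2$ indices of $I$ on the line and $\delta_\alpha+1$ in each plane. This uses $2a+c+(k-2)(a+c)=|I|$ indices. Give them $V_2$-components $(1,t_p)$ with distinct $t_p$, and put $u_p=v_\alpha(t_p)$. The $u_p\ot q_p$ are independent, by the Vandermonde determinant applied first to the $e_y$-components and then on the line. The same argument applies to $J$. By irreducibility, both families are independent at a generic point of $\mathcal P$.

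{\bf Step 2: splitting of condition (ii).} Put $n=c'+\max(c',\lceil\omega^2a'\rceil+1)$. Place on the line $2a+c$ indices of $I$ and $c'$ indices of $J$, including all of $I\cap J$. Place in each plane $a+c$ indices of $I$ and at most $n-1$ indices of $J$. This is possible because
$$
|J|-c'=(k-2)(c'+\omega^2a').
$$
The data placed in this way form an irreducible subvariety $\mathcal P_0$ of $\mathcal P$. On it, consider the following open conditions.
\begin{itemize}
\item[(P$_y$)] The spaces $u_p\ot\ker\Phi'(q_p)$ for $p\in I$ in the plane $y$, the spaces $\ker\Phi(q_p)\ot w_p$ for $p\in J$ in the plane $y$, and the lines $\cc\,u_p\ot w_p$ for $p\in I\cap J$ are in direct sum.
\item[(L)] Condition (ii) holds for the solutions supported on the line with all $\dot q_p\in V_2$.
\end{itemize}
Together they imply (ii). Indeed, take the $e_y$-component of (\ref{mot2}). By (P$_y$), $\dot x_p=0$ for $p$ in the plane $y$, and $\dot q_p$ has no $e_y$-component for $p\in I\cap J$. For $p\notin I\cap J$, the vector $\dot q_p$ does not enter the equations. So (L) applies.

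It remains to find an example for each condition separately. The data that a condition does not involve can be chosen generically.

{\bf Step 3: the planes.} By (\ref{cond}), Lemma \ref{plane} applies. Identify $\cc^3$ with $V_2\oplus\cc e_y$ so that $V_2$ contains $q_n'$ and no other point of the lemma. After rescaling, those other points provide the indices in the plane $y$. For $p\in I\cap J$, take $q_p=q'_n$ and $w_p=w_n$, and take independent vectors $u_p\in\ker\Phi(q_n')$. They exist because this kernel has dimension $a\ge|I\cap J|$. Then (P$_y$) holds.

{\bf Step 4: the line.} On $V_2$ let $\Phi$ and $\Phi'$ be standard pencils, with kernel vectors $v_\alpha(t)$ and $\bar v_\beta(t)$ of degrees $\delta_\alpha$ and $\bar\delta_\beta$. Take $q_p=(1,t_p)$ with distinct $t_p$. Divide the indices of $I$ on the line into sets $I^\alpha$ of size $\delta_\alpha+2$, and put $u_p=v_\alpha(t_p)$ on $I^\alpha$. Divide those of $J$ into sets $J^\beta$ of size $\bar\delta_\beta$, and put $w_p=\bar v_\beta(t_p)$ on $J^\beta$.

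Fix a pair of blocks, and let $\gamma(t)=v_\alpha(t)\ot(1,t)\ot\bar v_\beta(t)$. By (\ref{mot1}), the $(\alpha,\beta)$-component of $\dot x_p$ is
\begin{itemize}
\item zero, if $p\notin I^\alpha\cup J^\beta$;
\item a multiple of $\gamma(t_p)$, if $p$ lies in exactly one of $I^\alpha$ and $J^\beta$;
\item a combination of $\gamma(t_p)$ and $\gamma'(t_p)$, if $p\in I^\alpha\cap J^\beta$.
\end{itemize}
This involves $\delta_\alpha+\bar\delta_\beta+2$ vectors in all. The coordinates of $\gamma$ contain every monomial of degree at most $\delta_\alpha+\bar\delta_\beta+1$, so these vectors are independent by Hermite interpolation. Hence every component of every $\dot x_p$ vanishes, and (L) holds.
\end{proof}

\subsection{Proof of Theorem \ref{main}(d)}
The configuration we need has $I=J$. We cut it along two transversal partitions, so that each pair of blocks has a small overlap.

Here $K>288k$, so $r:=\lfloor(K-1)/(4k)\rfloor\ge72$. Write $K-1=K_1+\dots+K_{4k}$ with $K_s\in\{r,r+1\}$, and put
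$$
a=\Big\lfloor\frac r{1+\omega}\Big\rfloor-1,\qquad c_s=K_s-a,\qquad m_s=ka+(k-1)c_s,\qquad\bar m=\sum_sm_s .
$$
We have $3a>3r/(1+\sqrt3)-6\ge r+1$, so $c_s\le2a$. We also have $c_s\ge\omega(a+1)+1$. Hence $c_s\ge a+1$ and
$$
c_sc_t\ge(a+1)(\omega^2a+2).
$$
Thus (\ref{cond}) holds for $(a,c_s,a,c_t)$, for all $s$ and $t$.

Next, $m_s\le kK_s\le3ka$ and $m_s/m_t\le(r+1)/r\le4/3$. The matrix $(m_sm_t/\bar m)$ therefore has entries at most $a$, and its row and column sums are the $m_s$. By the integrality theorem for flows, there is an integer matrix with entries in $[0,a]$ and the same sums. In other words, a set of $\bar m$ indices has two partitions with
$$
|I_s|=|J_s|=m_s,\qquad |I_s\cap J_t|\le a .
$$
Take $U_s=W_s=\cc^{K_s}$. Choose generic $q_p$, generic $u_p\in U_s$ for $p\in I_s$, and generic $w_p\in W_t$ for $p\in J_t$. By Proposition \ref{mixed} and Lemma \ref{block}, this configuration is rigid. By Lemma \ref{lift}, $(\bar m,K)$ has the uniqueness property.

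Finally, $k\rho_k=k-1+1/(1+\omega)$ and $4kr\ge K-4k$, so
$$
\bar m=(k-1)(K-1)+4ka>(k-1)(K-1)+\frac{K-4k}{1+\omega}-8k>\rho_kk^d-11k\ge m .
$$
Hence $(m,K)$ has the uniqueness property, and Proposition \ref{red} concludes.\qed

\section{The MEE in the minimal dimension}

Let $L_n^N$ be the empirical law of the first $n$ blocks $(Y_t,\dots,Y_{t+N-1})$. Let $\hat\theta_n$ minimize the relative entropy $H(L_n^N|Q^N)$ over the compact set of all stationary $m$-state models. For $N=2$ this is the estimator of \cite{HWW}, and the consistency argument below is theirs.

\begin{cor}
Let $N\ge N(m,k)$. For almost every $\theta$, the Fisher information $I_N(\theta)$ of $Q_\theta^N$ is invertible. For any initial law, after relabelling the states,
$$
\hat\theta_n\to\theta\ \text{ a.s.},\qquad
\sqrt n(\hat\theta_n-\theta)\xrightarrow{\text{in law}}\mathcal N\big(0,I_N(\theta)^{-1}\Gamma_\theta I_N(\theta)^{-1}\big).
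$$
Here $\Gamma_\theta$ is the asymptotic covariance of $n^{-1/2}\sum_{t<n}\nabla_\theta\log Q^N_\theta(Y_t,\dots,Y_{t+N-1})$.
\end{cor}

\begin{proof}
By the ergodic theorem, $H(L_n^N|Q^N_{\hat\theta_n})\le H(L_n^N|Q^N_\theta)\to0$. Pinsker's inequality gives $Q^N_{\hat\theta_n}\to Q^N_\theta$. Compactness and identifiability give consistency.

The Jacobian of the rational map $\theta\mapsto Q^N_\theta$ is injective almost everywhere. Otherwise the constant rank theorem would contradict identifiability. So $I_N(\theta)$ is invertible.

For a law $L$ near $Q_\theta^N$, the equation $\sum_yL(y)\nabla\log Q^N_{\theta'}(y)=0$ has a unique solution $\theta'$ near $\theta$, by the implicit function theorem. Its differential at $Q_\theta^N$ is $\dot L\mapsto I_N(\theta)^{-1}\sum_y\dot L(y)\nabla\log Q^N_\theta(y)$. Eventually $\hat\theta_n$ is this solution for $L=L_n^N$. The central limit theorem for finite Markov chains and the delta method finish the proof.
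\end{proof}

\section{Comparison with other bounds}

\begin{enumerate}
\item Stationary laws on $S^{2d}$ have $k^{2d}-k^{2d-1}$ free parameters. Comparing this with $m(m+k-2)$ suggests the threshold $\sqrt{1-1/k}\;k^d$. Theorem \ref{main} shows that this prediction is too large by a constant factor, for every $k$.

\item For generic tensors of format $K\times k\times K$ with $K\gg k$, the number of identifiable terms is at most about $kK/2$, by counting parameters. The bound for unbalanced tensors in \cite{BCO} is $(k-1)(K-1)$ terms, and it corresponds to using the space $M$ alone. Parts (c) and (d) go further because they use $M$, $M'$ and the tensor together.

\item The values of $m$ left open number at most $11k+1$ for each $d$ with $k^{d-2}>288$, and at most $144k$ for any $d$. We conjecture that for $d\ge2$ dimension $2d$ suffices whenever $k(m-K)^2<(k-2)m(m-1)$. We have proved this for $d=2$.
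\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{contact}}
For $k=3$ we have $T_{x_j}Z=\cc x_j$, and there is nothing to prove. Let $k\ge4$, and write $M=\ker\Phi$ and $M'=\ker\Phi'$ with $K\times K$ matrices $\Phi(q),\Phi'(q)$.

{\bf Step 1: it is enough to find one tuple.} We use Bertini's theorem \cite[Theorem 3.3.1]{La}. It states that if $f$ maps an irreducible variety to a projective space, then the preimage of a generic linear subspace of codimension less than $\dim\overline{\mathrm{im}f}$ is irreducible.

For generic $\Phi$, the variety $Z_1=\{\Phi(q)u=0\}\subset\pp(U)\times\pp(V)$ is therefore irreducible. It projects onto the hypersurface $\det\Phi(q)=0$. So the image of $Z_1\times\pp(W)$ in $\pp(V\ot W)$ has dimension $k+K-3>K$. Hence $Z$ is irreducible for generic $(\Phi,\Phi')$.

Consider the tuples of smooth points in $Z^m$ whose tangent spaces are in direct sum and which satisfy the conclusion for $j=1$. They form an open set. If it is nonempty, then by irreducibility and symmetry the generic tuple of $Z^m$ satisfies the conclusion for all $j$. As $\Psi_0$ is dominant, it suffices to find such a tuple for a dense set of pairs $(\Phi,\Phi')$.

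{\bf Step 2: a plane section.} Fix the forms in (\ref{diag}) and a generic subspace $V_3\subset V$ of dimension $3$. Consider the $2K$ equations
$$
\Phi(q)u=0,\qquad\Phi'(q)w=0\qquad\text{on }\pp(U)\times\pp(V_3)\times\pp(W).
$$
This is a two-parameter eigenvalue problem in the sense of Atkinson \cite{At}. For (\ref{diag}) it has $K^2$ solutions, with $(u,w)=(e_\alpha,e_\beta)$. They are nondegenerate, by the linearization in Section \ref{secc}. So for $(\Phi,\Phi')$ in a Euclidean neighbourhood there are $K^2$ nondegenerate solutions $x_p=u_p\ot q_p\ot w_p$, and the vectors $b_p=u_p\ot w_p$ form a basis of $U\ot W$. Take a generic pair in this neighbourhood.

By the implicit function theorem, near $x_p$ the cone $Z$ consists of the multiples of $u(\eta)\ot q(\eta)\ot w(\eta)$. Here $\eta\in V/V_3$ is small and $q(\eta)\equiv\eta$ modulo $V_3$. The image of this point in $(U\ot W)\ot V/V_3$ is $b(\eta)\ot\eta$, where $b=u\ot w$.

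Thus $T_{x_p}Z$ projects onto $b_p\ot V/V_3$, with kernel $\cc x_p$. It follows that the $K^2$ tangent spaces are in direct sum. The second derivative in the direction $\eta$ projects to $2\,db(\eta)\ot\eta$. So the tuple $(x_p)_{p\in A}$, where $1\in A$, satisfies the conclusion at $x_1$ provided that at this point
\begin{equation}\label{db}
db(\eta)\notin\mathrm{span}(b_p:p\in A)\quad\text{for all }\eta\ne0 .
\end{equation}

{\bf Step 3: the choice of $A$.} The set of $(\Phi,\Phi',u,q,w)$ that solve the system of Step 2 is a vector bundle over $\pp(U)\times\pp(V_3)\times\pp(W)$. Its dimension is that of the space of pairs $(\Phi,\Phi')$. As $K\ge k-1$, the map $V\ni\xi\mapsto\Phi(\xi)u$ has kernel $\cc q$ outside a proper closed subset of this bundle. That subset does not dominate the space of pairs. So for our generic pair, the kernel at $x_1$ is $\cc q_1$.

If $db(\eta)\in\cc b_1$, then $du(\eta)\in\cc u_1$, and so $\Phi(dq(\eta))u_1=0$. Hence $dq(\eta)\in\cc q_1\subset V_3$, that is, $\eta=0$. Consequently there are $k-3$ indices $p\ne1$ such that the corresponding coordinates of $db(\eta)$ in the basis $(b_p)$ determine $\eta$.

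Since $K^2-m=K(K-k+1)\ge k$, we can choose a set $A\ni1$ of size $m$ that avoids these indices. Then (\ref{db}) holds.\qed

\subsection{Proof of Lemma \ref{plane}}
Put $D=a+c$ and $\sigma=n/c'$. Then $\sigma\ge2$ and $(a+1)\sigma\le D+1$. We write the points of $\cc^3$ as $(\xi_0,\xi_1,\xi_2)$. The points $q_j'$ will be $(1,t,t^2)$, where $t$ runs over the $n$-th roots of unity. The points $q_i$ will satisfy $\xi_0=0$ and $\xi_2=1$.

{\bf Step 1: the map $\Phi'$.} For $j\in\mathbb Z$, let $\varepsilon_j=\sigma-2$ if the residue of $j$ modulo $c'$ is an odd number less than $2(c'-a')$, and $\varepsilon_j=0$ otherwise. Recall that $0\le2(c'-a')\le c'$. Define
$$
\nu_j=\lfloor j\sigma-\varepsilon_j\rfloor .
$$
This sequence is strictly increasing, and $\nu_{j+c'}=\nu_j+n$. For the odd residues above we have $\nu_j=\nu_{j-1}+2$. Thus $\nu_0,\dots,\nu_{c'-1}$ split into $a'$ runs: there are $c'-a'$ runs $\{\nu,\nu+2\}$ and $2a'-c'$ runs $\{\nu\}$.

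Let $\Phi'$ be the standard pencil in $(\xi_0,\xi_2)$ with one block for each run, the degree of the block being the length of the run. At $(1,t,t^2)$, take the kernel vector $w(t)$ whose component is $t^\nu(1,t^2,t^4)$ for a run $\{\nu,\nu+2\}$ and $t^\nu(1,t^2)$ for a run $\{\nu\}$.

At all the points with $\xi_0=0$ and $\xi_2=1$, the kernel of $\Phi'$ is the same space $W_0$. It is spanned by the last coordinate vectors of the blocks. In $W/W_0=\cc^{c'}$ we have
\begin{equation}\label{wt}
w(t)\equiv(t^{\nu_0},\dots,t^{\nu_{c'-1}}).
\end{equation}

{\bf Step 2: the map $\Phi$.} Take the knots $s_i=\lfloor i\sigma\rfloor$ for $0\le i\le a$, and $s_{a+1}=D+1$. Let $\mathcal S$ be the space of continuous functions on $[0,D+1]$ that are affine between consecutive knots and vanish at both ends. It has dimension $a$.

On $U=\cc^D$, with the convention $u_0=u_{D+1}=0$, define
$$
\Phi(\xi)u=(\xi_0u_{z-1}-2\xi_1u_z+\xi_2u_{z+1})_z,\qquad z\in\{1,\dots,D\}\setminus\{s_1,\dots,s_a\}.
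$$
There are $c$ rows. For $t\ne0$,
\begin{equation}\label{ker}
\ker\Phi(1,t,t^2)=\{(t^{-z}f(z))_{1\le z\le D}:\ f\in\mathcal S\}.
\end{equation}
In particular $\Phi(1,t,t^2)$ is onto.

We need the simplest case of the Schoenberg--Whitney theorem \cite{SW}: \emph{if $f\in\mathcal S$ vanishes at points $z_1<\dots<z_a$ with $s_{i-1}<z_i<s_{i+1}$, then $f=0$.} Indeed, suppose not, and let $s_i,\dots,s_{i'}$ be a maximal run of knots at which $f\ne0$. Then $f$ has at most $i'-i$ zeros in $(s_{i-1},s_{i'+1})$. But this interval contains $z_i,\dots,z_{i'}$, a contradiction.

{\bf Step 3: independence modulo $U\ot W_0$.} By (\ref{wt}) and (\ref{ker}), a relation modulo $U\ot W_0$ among the spaces $\ker\Phi(1,t,t^2)\ot w(t)$ is a family $(f_t)$ in $\mathcal S$ with
$$
\sum_{t^n=1}t^{\nu_j-z}f_t(z)=0\qquad(1\le z\le D,\ j\in\mathbb Z).
$$
For an integer $e$, put $g_e=\sum_tt^{-e}f_t\in\mathcal S$. It vanishes at each of the points $e+\nu_j$ that lies in $[1,D]$.

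Choose $j_0$ with $e+j_0\sigma\in[-1,\sigma-1)$, and let $z_i=e+\nu_{j_0+i}$ for $1\le i\le a$. Since $0\le\varepsilon_j\le\sigma-2$, the integer $z_i$ is the integer part of a number in
$$
\big[(i-1)\sigma+1,\ (i+1)\sigma-1\big).
$$
Hence $s_{i-1}<z_i<s_{i+1}$, and so $g_e=0$. This holds for every $e$, so all the $f_t$ vanish by Fourier inversion. The $n$ spaces and $U\ot W_0$ are therefore in direct sum.

{\bf Step 4: the points $q_i$.} The conclusion of Step 3, together with the surjectivity of $\Phi$ at the $q_j'$, is a nonempty open condition on $\Phi$.

Consider the irreducible variety of the data $(\Phi,(q_i,u_i)_{i\le D})$, where $q_i$ has $\xi_0=0$ and $\xi_2=1$, the map $\Phi(q_i)$ is onto, and $u_i\in\ker\Phi(q_i)$. That the $u_i$ form a basis of $U$ is an open condition. It is nonempty: take a standard pencil in $(\xi_2,\xi_1)$, with $\delta_\alpha+1$ distinct points for the block $\alpha$.

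So both conditions hold for generic data. The spaces $u_i\ot\ker\Phi'(q_i)=u_i\ot W_0$ then have direct sum $U\ot W_0$, and the lemma follows.\qed

\end{document}
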